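# Persistent Homology of Stationary Time-Delay Embeddings: A Classification via Eilenberg–MacLane Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology of time-delay embeddings is widely used to detect periodic and quasi-periodic behavior, yet little is known about which persistence diagrams these embeddings can have. We study this question for Vietoris–Rips diagrams of *stationary* windows, whose pairwise distances are nearly invariant under time shifts. Examples are finely sampled period-matched windows of periodic signals and, at all but countably many delays, long windows of almost periodic signals.

First, we prove that in characteristic zero the degree-$k$ diagram of an almost periodic signal is that of a free graded-commutative algebra on a barcode, up to a factor $k$ in scale and an additive stationarity defect. Second, we prove that every finite generating barcode is realized by a periodic trigonometric polynomial, to any accuracy and through any fixed degree. Finally, over every field, we show that the patterns of full-length bars that stationary windows can approximate through a fixed degree are exactly the Betti numbers of products of Eilenberg–MacLane spaces. Thus a periodic signal can have the rational barcode of any odd sphere, while no stationary window can have that of a $2$-sphere or a figure eight.

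## 1 Introduction

A periodic signal retraces a closed curve in delay space, and a quasi-periodic signal typically fills a torus. Topological time-series analysis therefore computes the persistence diagram of the delay embedding and interprets its long bars. Perea and Harer [16] bounded the longest one-dimensional bar of a periodic signal from below when the window matches the period. Gakhar and Perea [7] gave lower bounds for the toroidal bars of quasi-periodic signals. Xu et al. [23] constructed signals whose embeddings trace spheres, Klein bottles and projective planes. Park, An, Kim and Kim [13] proved that, under a separation condition on $(f,f')$, the embedding is a circle or an interval with an explicit reach bound, and built the test TopPT on this dichotomy.

These results identify particular bars of particular signals, and two questions remain. First, which diagrams can occur? Without a separation condition, the curve of a periodic signal may be a circle only at scales far below any confidence radius, so a test sees only the rest of the diagram. Second, which patterns of bars are impossible? The survey [15] records how little is known about the dependence on the degree and the coefficient field, and [13] asks for a theory that covers quasi-periodic and almost periodic signals.

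**Our contributions**

All results concern Vietoris–Rips diagrams. The restrictions we prove carry an explicit error $\eta$, which measures the failure of window distances to be shift invariant. It is zero or small for the period-matched windows used in [13, 16] once there are enough delays.

First, we restrict the diagrams without any separation condition. For almost periodic signals in characteristic zero, the bars of degree $k$ are, up to a factor $k$, the intersections of a family of generating bars (Theorem 4.1). Over any field, Betti numbers of degree at most $k$ that are stable across a scale ratio $k$ are those of a product of Eilenberg–MacLane spaces (Theorem 4.2). A connected finite complex that survives a doubling of scale as a retract is a homotopy torus (Theorem 4.3).

Second, we prove a converse. Eilenberg–MacLane spaces $K(\mathbb Z,j)$ can be made to appear and disappear at prescribed scales, and factors $K(\mathbb Z/q,j)$ to last from scale zero to a prescribed scale, all in the diagrams of one periodic trigonometric polynomial (Theorem 5.1). This describes the possible diagrams in characteristic zero up to the factor $k$.

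Third, we combine the two directions into an exact classification of patterns of full-length bars over every field (Theorem 6.1), and derive consequences for topological tests.

The proofs adapt several known ideas. We regard points of a Rips complex as probability measures, as in [2], and convolve them. This gives access to the Eulerian idempotent proof of the Hopf–Leray theorem [14], to symmetric products [6, 20], and to Hubbuck's torus theorem [9]. The realization is a finite-dimensional, quantitative analogue of Segal's soft resolutions [18]. It uses the Hartman–Mycielski contraction [8], the averaging over cones familiar from coboundary expansion [12], and Schoenberg's theorem on powers of Hilbertian metrics [17].

## 2 Preliminaries

### 2.1 Time-delay Embedding

For $f:\mathbb R\to\mathbb R$, let $SW_{m,\tau}f(t)=[f(t),f(t+\tau),\dots,f(t+m\tau)]^\top$. We use the normalized support and distance
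$$M=(m+1)^{-1/2}\,SW_{m,\tau}f(\mathbb R),\qquad \rho(s,t)=(m+1)^{-1/2}\|SW_{m,\tau}f(s)-SW_{m,\tau}f(t)\|_2 .$$

### 2.2 Persistent Homology

The Rips complex $V_r(X)$ of a pseudometric space has as simplices the finite subsets of diameter less than $r$. We write $V_r=V_r(\mathbb R,\rho)$. It is homotopy equivalent to $V_r(M)$, naturally in $r$.

Fix a field $\mathbb F$. For $r<s$, let $\beta_i(r,s)$ be the rank of $H_i(V_r;\mathbb F)\to H_i(V_s;\mathbb F)$. For totally bounded spaces these ranks are finite [5]. Any persistence module with finite ranks has a diagram, viewed as a multiset of bars, and the rank from $r$ to $s$ counts the bars containing $[r,s]$. We denote the degree-$i$ diagram by $\mathcal P_i$. The bottleneck distance $d_B$ equals the interleaving distance [4], and for Rips diagrams it is at most twice the Gromov–Hausdorff distance [5].

Two diagrams are *within a factor* $\lambda$ if their bottleneck distance is at most $\log\lambda$ after taking logarithms of all endpoints.

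### 2.3 Free Barcodes and Eilenberg–MacLane Spaces

A *graded barcode* $\mathcal G$ is a family of intervals in $(0,\infty)$, each with a positive integer degree.

**Definition 2.1.** The barcode $\operatorname{Sym}\mathcal G$ has one bar $I_1\cap\dots\cap I_n$, of degree $\sum_l\deg I_l$, for each nonempty finite multiset $\{I_1,\dots,I_n\}$ of members of $\mathcal G$ in which no member of odd degree is repeated. Empty intersections are discarded.

The space $K(\pi,j)$ has homotopy group $\pi$ in degree $j$ and no others. An *Eilenberg–MacLane product* is a finite product of spaces $K(\pi,j)$ with $j\ge1$ and $\pi$ finitely generated abelian. Examples are tori, $\mathbb{RP}^\infty$ and $\mathbb{CP}^\infty$. In characteristic zero, $H^*(K(\mathbb Z,j))$ is the free graded-commutative algebra on one class of degree $j$.

## 3 Assumptions and Signal Models

**Assumption 3.1.** The signal $f:\mathbb R\to\mathbb R$ is bounded and uniformly continuous.

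This is assumed throughout. It holds for *almost periodic* signals, meaning uniform limits of trigonometric polynomials with arbitrary real frequencies. These include all continuous periodic and quasi-periodic signals.

**Definition 3.2.** The *stationarity defect* of the window is
$$\eta=\sup_{s,t,h\in\mathbb R}|\rho(s+h,t+h)-\rho(s,t)|.$$

We informally call a window stationary when $\eta$ is small compared with the scales of interest.

**Lemma 3.3.**

(a) If $f$ is a trigonometric polynomial of period $\Xi$, $m\ge2\deg f$ and $\tau=\Xi/(m+1)$, then $\eta=0$.

(b) If $f$ is $\Xi$-periodic and $L$-Lipschitz and $\tau=\Xi/(m+1)$, then $\eta\le L\tau$.

(c) If $f$ is almost periodic, then for all but countably many $\tau$ we have $\eta\to0$ as $m\to\infty$.

## 4 Topology of Stationary Windows

We first describe the whole diagram in characteristic zero.

**Theorem 4.1.** Suppose $f$ is almost periodic and $\operatorname{char}\mathbb F=0$. For every window there is a graded barcode $\mathcal G$ with the following property. For every $k\ge1$, the diagram $\mathcal P_k(M)$ is within bottleneck distance $\eta$ of a diagram that is within a factor $k$ of the degree-$k$ part of $\operatorname{Sym}\mathcal G$.

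Next we allow any field. The hypothesis below says that the bars alive throughout $[r_0,r_1]$ are the same as those alive throughout $[r_2,r_3]$. Bars too short to cover either interval are unrestricted.

**Theorem 4.2.** Let $\mathbb F$ be any field, let $k\ge1$, and let $0<r_0<r_1\le r_2<r_3$ satisfy $r_2\ge k(r_1+\eta)$. Suppose that
$$\beta_i(r_0,r_1)=\beta_i(r_2,r_3)=\beta_i(r_0,r_3)=:h_i\qquad(1\le i\le k).$$
Then there is an Eilenberg–MacLane product $X$ with $h_i=\dim H_i(X;\mathbb F)$ for $1\le i\le k$.

For finite complexes, a ratio of two suffices in every dimension.

**Theorem 4.3.** Let $X$ be a connected finite complex and let $s\ge2(r+\eta)$. Suppose the identity of $X$ factors up to homotopy as $X\to V_r\subset V_s\to X$. Then $X$ is homotopy equivalent to a torus of some dimension $d\ge0$.

**Corollary 4.4.** If the closure of $M$ has reach greater than $2\eta$, then it is homotopy equivalent to a torus of some dimension $d\ge 0$.

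In particular, a support that is a $2$-sphere or a Klein bottle has reach at most $2\eta$.

## 5 Realization by Periodic Signals

Consider finitely many triples $(\pi_a,j_a,I_a)$, where $j_a\ge1$ and $I_a=(b_a,d_a]$ with $0\le b_a<d_a<\infty$. We require that either $\pi_a=\mathbb Z$, or $\pi_a$ is a nontrivial finite cyclic group and $b_a=0$. Define
$$X_r=\prod_{a:\ r\in I_a}K(\pi_a,j_a)\qquad(r>0).$$
The map $X_r\to X_s$ is the identity on common factors and takes the base point in new factors.

**Theorem 5.1.** For every such family, every $k\ge1$ and every $\varepsilon>0$, there is a real trigonometric polynomial $f$ of minimal period $2\pi$ with the following property. For all $m\ge2\deg f$, with $\tau=2\pi/(m+1)$, and over every field,
$$d_B\big(\mathcal P_i(M),\mathcal P_i(X_\bullet)\big)\le\varepsilon\qquad(1\le i\le k).$$

Taking every $\pi_a=\mathbb Z$ and applying the Künneth formula gives the converse of Theorem 4.1.

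**Corollary 5.2.** Let $\operatorname{char}\mathbb F=0$ and let $\mathcal G$ be a finite graded barcode of bounded intervals. For all $k$ and $\varepsilon>0$, some periodic trigonometric polynomial has a window with $\eta=0$ whose diagrams in degrees $1,\dots,k$ are within bottleneck distance $\varepsilon$ of $\operatorname{Sym}\mathcal G$.

## 6 Classification and Consequences for Periodicity Tests

Say that a window *shows* $(h_1,\dots,h_k)$ *with error* $\varepsilon$ if $\eta\le\varepsilon$ and, for $1\le i\le k$, the diagram $\mathcal P_i(M)$ is within bottleneck distance $\varepsilon$ of $h_i$ copies of the bar $(0,1]$.

**Theorem 6.1 (Classification).** For any field $\mathbb F$ and nonnegative integers $h_1,\dots,h_k$, the following are equivalent.

(a) Some Eilenberg–MacLane product $X$ has $\dim H_i(X;\mathbb F)=h_i$ for $1\le i\le k$.

(b) For every $\varepsilon>0$, a period-matched window of some periodic trigonometric polynomial shows $(h_1,\dots,h_k)$ with error $\varepsilon$.

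(c) Some window of some bounded, uniformly continuous signal shows $(h_1,\dots,h_k)$ with error $1/(10k)$.

In characteristic zero, (a) says that for some integers $g_j\ge0$,
$$1+\sum_{i=1}^kh_it^i\equiv\prod_{j\text{ odd}}(1+t^j)^{g_j}\prod_{j\text{ even}}(1-t^j)^{-g_j}\pmod{t^{k+1}}.$$
The figure-eight pattern $(2,0)$ and the $2$-sphere pattern $(0,1,0,0)$ are impossible over every field. The $3$-sphere pattern $(0,0,1,0,0)$ occurs over $\mathbb Q$ but not over $\mathbb F_2$.

### 6.1 Tests based on loops and voids

TopPT uses only $\mathcal P_1$. By Corollary 5.2 with $k=1$, every finite diagram of bounded bars is a limit of rational diagrams $\mathcal P_1$ of periodic signals at the period-matched window. Thus periodicity alone imposes no condition on this diagram at positive resolution, and some quantitative hypothesis such as that of [13] is necessary.

Quasi-periodicity scores combine $\mathcal P_1$ and $\mathcal P_2$ [21]. In a stationary window, two sufficiently long loops already force a void.

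**Proposition 6.2.** Over any field, if $k(r+\eta)<s$, then
$$\beta_k\big(k(r+\eta),s\big)\ge\binom{\beta_1(r,s)}{k}.$$

The converse fails for the intensity of a superposition of many waves.

**Proposition 6.3.** Let $f(t)=\frac1n\big|\sum_{a=1}^ne^{i\omega_at}\big|^2$ with $\omega_1,\dots,\omega_n$ rationally independent. Fix $k$. There is $C=C(k)$ such that, for all but countably many $\tau$, all sufficiently large $m$, every field and $1\le i\le k$,
$$\beta_i(r,s)=\begin{cases}1,& i\text{ even},\\0,& i\text{ odd},\end{cases}\qquad\text{whenever } Cn^{-1/2}\le r\ \text{ and }\ Cr\le s\le1/C .$$

At these scales the signal has the Betti numbers of $\mathbb{CP}^\infty$.

## 7 Concluding Remarks

Shift invariance of window distances makes the Rips filtration a filtered commutative monoid. Theorem 6.1 shows that this is the only restriction on patterns of full-length bars. In characteristic zero, Theorem 4.1 and Corollary 5.2 show that it is the only restriction on the whole degree-$k$ diagram, up to a factor $k$. These statements concern the underlying support, and they transfer to samples through any bottleneck confidence bound.

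Several questions remain. We do not know whether the factor $k$ is optimal. In positive characteristic we classify stable Betti numbers, but not whole diagrams. Our realizing polynomials have very large degree, and we have not estimated the least degree needed.

## References

[1] M. Adamaszek, H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.* 290, 2017.

[2] M. Adamaszek, H. Adams, F. Frick. Metric reconstruction via optimal transport. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[3] H. Cartan. Sur les groupes d'Eilenberg–Mac Lane II. *Proc. Nat. Acad. Sci. USA* 40, 1954.

[4] F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules.* Springer, 2016.

[5] F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173, 2014.

[6] A. Dold, R. Thom. Quasifaserungen und unendliche symmetrische Produkte. *Ann. of Math.* 67, 1958.

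[7] H. Gakhar, J. A. Perea. Sliding window persistence of quasiperiodic functions. arXiv:2103.04540.

[8] S. Hartman, J. Mycielski. On the imbedding of topological groups into connected topological groups. *Colloq. Math.* 5, 1958.

[9] J. R. Hubbuck. On homotopy commutative H-spaces. *Topology* 8, 1969.

[10] S. Kallel. Symmetric products, duality and homological dimension of configuration spaces. *Geom. Topol. Monogr.* 13, 2008.

[11] W. S. Massey. *Homology and Cohomology Theory.* Dekker, 1978.

[12] R. Meshulam, N. Wallach. Homological connectivity of random $k$-dimensional complexes. *Random Structures Algorithms* 34, 2009.

[13] D. Park, J. An, T. Kim, J. Kim. Topological Periodicity Test (TopPT) via confidence bound of time-delay embeddings. arXiv:2512.06324.

[14] F. Patras. L'algèbre des descentes d'une bigèbre graduée. *J. Algebra* 170, 1994.

[15] J. A. Perea. Topological time series analysis. arXiv:1812.05143.

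[16] J. A. Perea, J. Harer. Sliding windows and persistence: an application of topological methods to signal analysis. *Found. Comput. Math.* 15, 2015.

[17] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[18] G. Segal. Cohomology of topological groups. *Symposia Mathematica* IV, 1970.

[19] J.-P. Serre. Cohomologie modulo 2 des complexes d'Eilenberg–MacLane. *Comment. Math. Helv.* 27, 1953.

[20] N. E. Steenrod. Cohomology operations, and obstructions to extending continuous functions. *Adv. Math.* 8, 1972.

[21] C. J. Tralie, J. A. Perea. (Quasi)periodicity quantification in video data, using topology. *SIAM J. Imaging Sci.* 11, 2018.

[22] J. E. West. Mapping Hilbert cube manifolds to ANR's: a solution of a conjecture of Borsuk. *Ann. of Math.* 106, 1977.

[23] B. Xu, C. J. Tralie, A. Antia, M. Lin, J. A. Perea. Twisty Takens: a geometric characterization of good observations on dense trajectories. arXiv:1809.07131.

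## A Proofs for Section 3

*Proof of Lemma 3.3.* (a) The function $h\mapsto(f(s+h)-f(t+h))^2$ is a trigonometric polynomial of degree at most $m$. Its average over any $m+1$ equally spaced points of the period equals its mean.

(b) A time shift by $\tau$ permutes the window coordinates. A shift by at most $\tau/2$ moves each normalized window by at most $L\tau/2$.

(c) Let $f=\sum c_\omega e^{i\omega t}$ be a finite sum, and suppose $(\omega-\omega')\tau\notin2\pi\mathbb Z$ for distinct frequencies. The cross terms in $\rho^2$ are averages of geometric series, so uniformly in $s,t$,
$$\rho(s,t)^2\longrightarrow\sum_\omega|c_\omega|^2\,|e^{i\omega(s-t)}-1|^2\qquad(m\to\infty).\tag{1}$$
The limit is shift invariant. Changing $f$ uniformly by $\gamma$ changes $\eta$ by at most $4\gamma$. Now approximate $f$ by a sequence of finite sums, each of which excludes countably many $\tau$. ∎

## B Proofs for Section 4

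We use the following classical results. Here $SP^kL=L^k/\mathfrak S_k$, and $L\subset SP^kL\subset SP^\infty L$ by adjoining base points.

- **(F1)** For a connected finite complex $L$, the space $SP^\infty L$ is weakly equivalent to $\prod_{j\ge1}K(H_j(L;\mathbb Z),j)$ [6]. The inclusion $SP^kL\subset SP^\infty L$ is an isomorphism on homology in degrees at most $k$ ([20, §22]; see also [10]).
- **(F2)** Over $\mathbb F_p$, $H^*(K(\mathbb Z/p,j))$ is the free unstable algebra over the Steenrod algebra on a class of degree $j$. The algebra $H^*(K(\mathbb Z,j))$ is free on such a class subject to vanishing Bockstein. For $a\ge2$, $H^*(K(\mathbb Z/p^a,j))\cong H^*(K(\mathbb Z,j)\times K(\mathbb Z,j+1))$ as unstable algebras [3, 19].
- **(F3)** A connected finite complex that is a homotopy commutative H-space is homotopy equivalent to a point or a torus [9].

Put $|u|_f=\sup_h\rho(h+u,h)$. This function is even and subadditive, so $|s-t|_f$ is an invariant pseudometric on $\mathbb R$. Let $W_r$ be its Rips complex. A point of $W_r$ is a finitely supported probability measure on $\mathbb R$ whose support has diameter less than $r$.

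**Claim B.1.** The complexes $W_r$ and $V_r$ are connected, and $W_r\subset V_r\subset W_{r+\eta}$. Convolution of measures gives maps $W_r\times W_s\to W_{r+s}$ that are continuous on products of finite subcomplexes. They are associative and commutative, with the vertex $0$ as unit. In particular, $k$-fold convolution maps $(V_r)^k$ to $V_{k(r+\eta)}$.

*Proof.* Uniform continuity gives $|u|_f\to0$ as $u\to0$, hence connectedness. The inclusions follow from $\rho(s,t)\le|s-t|_f\le\rho(s,t)+\eta$. The support of a convolution is the sum of the supports, and diameters are subadditive under sums. Convolution is bilinear in barycentric coordinates. ∎

*Proof of Theorem 4.1.* Since $|u|_f\le\|f(\cdot+u)-f\|_\infty$ and the translates of an almost periodic function are precompact, $(\mathbb R,|\cdot|_f)$ is totally bounded. By Claim B.1, its diagrams are within $\eta$ of those of $M$.

Let $H(r)=H_*(W_r;\mathbb F)$. The diagonal makes it a connected cocommutative graded coalgebra with coproduct $\Delta$. Convolution gives associative, graded-commutative products $H(r)\otimes H(s)\to H(r+s)$, and these are coalgebra maps. Let
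$$P(r)=\{x\in H(r):\Delta x=x\otimes1+1\otimes x\}.$$
This is a graded submodule, so it has finite ranks. Let $\mathcal G$ be its barcode.

Let $S(r)$ be the free graded-commutative algebra on $P(r)$, regarded as a Hopf algebra with primitive generators. The image of $S(r)\to S(s)$ is free on the image of $P(r)\to P(s)$. Comparing ranks shows that $S$ has barcode $\operatorname{Sym}\mathcal G$ in positive degrees.

From now on we work in degrees at most $k$ and suppress transition maps. It suffices to construct natural maps
$$\mu:S(r)\to H(kr),\qquad\nu:H(r)\to S(kr)$$
whose two composites are the transition maps from $r$ to $k^2r$. A monomial in $S(r)$ has at most $k$ factors, and we let $\mu$ multiply them.

For linear maps from a coalgebra, write $\varphi\star\chi=\mathrm{mult}\circ(\varphi\otimes\chi)\circ\Delta$. Let $J$ be the projection of $H(r)$ onto positive degrees. Then $\mathrm{id}=1+J$, where $1$ is the unit for $\star$. The map $J^{\star n}:H(r)\to H(nr)$ vanishes in degrees below $n$. Define
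$$e=\sum_{n=1}^k\frac{(-1)^{n-1}}nJ^{\star n}:H(r)\to H(kr).$$

Write $Y^aZ^b$ for $(J^{\star a}\otimes J^{\star b})\Delta$, which vanishes when $a+b>k$. We have $\Delta J=Y+Z+YZ$. Since $\Delta$ is multiplicative and cocommutative, $\Delta J^{\star n}=(Y+Z+YZ)^n$ as maps into $H(nr)\otimes H(nr)$. The formal identity
$$\log\big((1+Y)(1+Z)\big)=\log(1+Y)+\log(1+Z)$$
therefore gives $\Delta e(x)=e(x)\otimes1+1\otimes e(x)$. Thus $e$ takes values in $P(kr)$.

Regard $e$ as a map into the generators of $S(kr)$, and set $\nu=\sum_{n=0}^ke^{\star n}/n!$, with products taken in $S(kr)$. Then $\mu\nu$ is the same sum with products taken in $H(k^2r)$. It equals $\exp\log(1+J)=\mathrm{id}$.

For the other composite, note that $\mu$ is a coalgebra map and that $\mu(x_1)\cdots\mu(x_n)=\mu(x_1\cdots x_n)$ in $H(k^2r)$ for $n\le k$. Hence $e\mu=\mu e_S$, where $e_S=\log_\star\mathrm{id}$ in the Hopf algebra $S(r)$. The map $e_S$ is the projection onto the generators, because the $\star$-exponential of that projection is the identity. Thus $e\mu=e_S$ as maps into $P(k^2r)$, and $\nu\mu=\exp_\star e_S=\mathrm{id}$.

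In the parameter $\log r$, the maps $\mu$ and $\nu$ form a $(\log k)$-interleaving. ∎

**Claim B.2.** Let $\mathbb F$ be a prime field and $A$ an Eilenberg–MacLane product. Let $R$ be a retract of the truncated algebra $H^{\le k}(A;\mathbb F)$, compatibly with Steenrod operations if $\mathbb F=\mathbb F_p$. Then $R\cong H^{\le k}(X;\mathbb F)$ for some Eilenberg–MacLane product $X$.

*Proof.* Let $\mathbb F=\mathbb F_p$, and denote the Bockstein by $\mathsf b$. For a finite-dimensional cochain complex $(T,\mathsf b)$ in degrees $1,\dots,k$, let $U(T)$ be the free unstable algebra on $T$ whose Bockstein extends $\mathsf b$, truncated above degree $k$. Every such complex is a sum of single generators and pairs $x,\mathsf bx$. By (F2), the algebras $U(T)$ are exactly the truncated cohomology algebras of Eilenberg–MacLane products.

For a connected unstable algebra $B$, let $QB$ be the quotient of $B^{>0}$ by products, by images of operations of degree at least two, and by $\mathsf bB^1$. This is a complex under $\mathsf b$. By induction on degree, a morphism that is surjective on $Q$ is surjective.

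Write $H^{\le k}(A)=U(T)$ and split $T=T'\oplus T''$ as complexes, with $T'=T^1\oplus\mathsf bT^1$. Then $QU(T)=T^1\oplus T''$. Let $\sigma$ be the idempotent with image $R$. It preserves $T'$, and $Q\sigma$ preserves $T''$ for degree reasons. Hence
$$D=\sigma(T')\oplus(Q\sigma)(T'')$$
is a retract of the complex $T$, and $QU(D)=QR$. Both composites
$$U(D)\to U(T)\to R,\qquad R\to U(T)\to U(D)$$
are bijective on $Q$, hence surjective. Since dimensions are finite, $R\cong U(D)$.

Over $\mathbb Q$, use the same argument with free graded-commutative algebras and no operations. ∎

*Proof of Theorem 4.2.* Ranks are unchanged by field extension, so assume $\mathbb F$ is prime. Choose a finite subcomplex $L_0\subset V_{r_0}$ containing $0$ such that $H_i(L_0)\to H_i(V_{r_3})$ has rank $h_i$ for $1\le i\le k$. The map $H_i(L_0)\to H_i(V_{r_1})$ then also has rank $h_i$, because $\beta_i(r_0,r_1)=h_i$. So there is a connected finite complex $L$ with $L_0\subset L\subset V_{r_1}$ such that $H_i(L_0)\to H_i(L)$ has rank $h_i$.

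Take $0$ as base point. By Claim B.1, convolution factors the inclusion of $L$ as
$$L\subset SP^kL\to V_{r_2}.$$
Let $R$ be the image of $H^{\le k}(V_{r_3})\to H^{\le k}(V_{r_2})$, so that $\dim R^i=h_i$. Consider
$$R\to H^{\le k}(SP^kL)\to H^{\le k}(L_0).$$
The composite has rank $h_i$ in degree $i$, so it is injective. The second map factors through $H^{\le k}(L)$, so it has rank at most $h_i$. Its image is therefore the isomorphic image of $R$.

Thus $R$ is a retract of $H^{\le k}(SP^kL)$, compatibly with products and Steenrod operations. By (F1), the latter is the truncated cohomology of an Eilenberg–MacLane product. Apply Claim B.2. ∎

*Proof of Theorem 4.3.* Let $a:X\to V_r$ and $b:V_s\to X$ be the given maps. Since $V_r$ is connected, we may assume that $a$ sends a base vertex to $0$. The formula $\{x,y\}\mapsto b(a(x)*a(y))$ defines a map $SP^2X\to X$ whose restriction to $X$ is homotopic to the identity. By homotopy extension, we may make that restriction equal to the identity. Then $X$ has a commutative multiplication with a unit, and (F3) applies. ∎

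*Proof of Corollary 4.4.* The closure $\overline M$ is a compact connected Euclidean neighborhood retract, so it has the homotopy type of a finite complex [22]. Choose $r>0$ such that $s=2(r+\eta)$ is less than its reach.

A partition of unity subordinate to finitely many open balls of radius $r/2$ centered in $M$ gives a map $\overline M\to V_r$. Taking the Euclidean barycenter and then its nearest point in $\overline M$ gives a map $V_s\to\overline M$. The barycenter associated with $x\in\overline M$ lies within $r/2$ of $x$. Projecting the segment between them shows that the composite is homotopic to the identity. Apply Theorem 4.3. ∎

## C Proof of Theorem 5.1

We construct norms on tori whose Rips homology is that of $K(\pi,j)$ over a prescribed range of scales, up to constant factors. Raising the norms to a small power removes these factors. We then convert the resulting metric into a signal.

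A *norm* on an abelian group is an even, subadditive, nonnegative function vanishing only at $0$. A power $G^N$ carries the root-mean-square norm $(N^{-1}\sum_a|g_a|^2)^{1/2}$ unless stated otherwise. Fix $k$. A *polyhedron* means a finite simplicial complex of dimension at most $k+1$, with a compatible metric.

### C.1 Soft groups

For a polyhedron $L$ and a normed abelian group $E$, let $A^p(L;E)$ be the group of functions $L^{p+1}\to E$ taking finitely many values. No continuity is required, and $A^{-1}=0$. Set
$$\delta c(x_0,\dots,x_{p+1})=\sum_l(-1)^lc(x_0,\dots,\widehat{x_l},\dots,x_{p+1}).$$
Let $\|c\|$ be the least number that bounds $|c|$ on all tuples of sufficiently small diameter. Then $\|\delta c\|\le(p+2)\|c\|$, and pullback by a continuous map does not increase $\|\cdot\|$. For $p=0$, $\|c\|$ is the supremum norm and $\|\delta c\|$ is the largest local jump.

The quotient of $A^\bullet(L;\pi)$ by the cochains with $\|c\|=0$ is the finitely valued Alexander–Spanier complex. It computes $H^*(L;\pi)$, naturally in $L$ [11].

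**Definition C.1.** The group $E$ is *$\theta$-soft* with constant $K$ if the following hold for every polyhedron $L$.

- **(S1)** For $1\le p\le k$ and $c\in A^p(L;E)$, there is $y\in A^{p-1}(L;E)$ with $\|c-\delta y\|\le K(\|\delta c\|+\theta)$.
- **(S2)** For $e\in A^0(L;E)$, there is a finite sequence $e=e_0,e_1,\dots$ ending at $0$ with $\|e_{l+1}-e_l\|\le K\theta$ and $\|\delta e_l\|\le K(\|\delta e\|+\theta)$.

A product of two $\theta$-soft groups with the sum norm is $\theta$-soft with constant $2K$.

**Lemma C.2.** The following hold with constants depending only on $k$.

(a) If $G$ has diameter at most $3$, then $G^N$ is $N^{-1/2}$-soft.

(b) For every $\theta>0$, the groups $\mathbb R$ and $\theta\mathbb Z$ with the absolute value are $\theta$-soft.

*Proof.* For (S2) in (a), set the coordinates to zero one at a time. For (S2) in (b), scale linearly to zero in small steps and round to $\theta\mathbb Z$.

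For (S1), subdivide $L$ so finely that $|\delta c|\le\|\delta c\|$ on tuples of diameter at most twice the mesh. Let $t_v(x)$ be the barycentric coordinates. We use the identity
$$c(x_0,\dots,x_p)-\sum_l(-1)^lc(v,x_0,\dots,\widehat{x_l},\dots,x_p)=\delta c(v,x_0,\dots,x_p).\tag{2}$$

(a) Order the vertices. For $x\in L$, divide $(0,1]$ into consecutive half-open intervals of lengths $t_v(x)$. For $1\le a\le N$, let $v_a(x)$ be the vertex whose interval contains $(a-\frac12)/N$.

At most $k+2$ of the intervals are nonempty, so they have at most $k+3$ distinct endpoints. If $x'$ is close enough to $x$, uniformly in $x$, every endpoint moves by less than $1/(2N)$. Then $v_a(x)=v_a(x')$ for all but at most $k+3$ indices $a$.

Define the $a$-th coordinate of $y$ by
$$y_a(x_1,\dots,x_p)=c_a(v_a(x_1),x_1,\dots,x_p).$$
Consider a tuple $(x_0,\dots,x_p)$ of small diameter. If $v_a(x_0)=v_a(x_1)=v$, then (2) shows that the $a$-th coordinate of $c-\delta y$ is that of $\delta c(v,x_0,\dots,x_p)$. At most $k+2$ vertices $v$ occur. Hence
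$$\|c-\delta y\|^2\le(k+2)\|\delta c\|^2+9(k+3)/N .$$

(b) Put $y(x_1,\dots,x_p)=\sum_vt_v(x_1)\,c(v,x_1,\dots,x_p)$. By (2),
$$c-\delta y=\sum_vt_v(x_0)\,\delta c(v,x_0,\dots,x_p)+\sum_v\big(t_v(x_0)-t_v(x_1)\big)\,c(v,x_1,\dots,x_p).$$
On small tuples the first sum is bounded by $\|\delta c\|$. The second tends to zero with the diameter, since $c$ is bounded. Rounding $y$ to $\theta\mathbb Z$ makes it finitely valued and adds an error of at most $(p+1)\theta$. ∎

### C.2 Groups that look like $K(\pi,j)$

**Definition C.3.** A *$(\theta,R)$-cover* of $G$ with constant $K$ is a surjective homomorphism $\phi:E\to G$ such that:

- $E$ is $\theta$-soft with constant $K$, and $|\phi(e)|\le K|e|$;
- each $g$ with $|g|<R$ has a preimage of norm at most $K|g|$;
- each nonzero element of $\pi=\ker\phi$ has norm at least $R$.

Fix $n$. For $l\ge1$, let $E^l=G^{n^l}$ be the group of functions $\{1,\dots,n\}^l\to G$. Define $\partial:E^l\to E^{l+1}$ by
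$$\partial e(a_0,\dots,a_l)=\sum_i(-1)^ie(a_0,\dots,\widehat{a_i},\dots,a_l).$$
Let $B^l(G)$ be the kernel of $\partial$ on $E^l$, with the induced norm. Thus $B^1(G)$ consists of the constant functions and is a copy of $G$.

If $z\in B^{l+1}(G)$ with $l\ge1$, then $\partial z=0$ gives $z=\partial\big(z(a,\cdot)\big)$ for every $a$. The mean of $|z(a,\cdot)|^2$ over $a$ is $|z|^2$, so $z$ has a preimage of norm at most $|z|$. In particular, if $G$ is a torus, then so is every $B^l(G)$.

Given a cover, put $E^0=E$ and $B^0=\pi$, and let $\partial:E^0\to B^1$ be $\phi$. For every $l\ge0$ we obtain an exact sequence
$$0\to B^l\to E^l\xrightarrow{\ \partial\ }B^{l+1}\to0.\tag{3}$$
Here $\partial$ is Lipschitz, and elements of norm less than $R$ have preimages of comparable norm. The constants depend only on $l$ and $K$.

**Proposition C.4.** Let $G$ have diameter at most $3$ and a $(\theta,R)$-cover with constant $K$ and finitely generated kernel $\pi$. Suppose $n^{-1/2}\le\theta$ and $1\le j\le k$. There is $C=C(k,K)$ such that, over every field and for $i\le k$,
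$$\operatorname{rank}\big(H_i(V_r(B^j))\to H_i(V_s(B^j))\big)=\dim H_i(K(\pi,j))$$
whenever $C\theta\le r$ and $Cr\le s\le R/C$.

*Proof.* All the groups $E^l$ are $\theta$-soft, by Lemma C.2 and the definition of a cover. Implied constants below depend only on $k$ and $K$. We write $w\ll R$ to mean that $w/R$ is below a sufficiently small such constant.

A *ladder of size $w$* for $g\in A^0(L;B^j)$ consists of cochains
$$z^p\in A^p(L;B^{j-p})\quad(0\le p\le j),\qquad e^p\in A^p(L;E^{j-p-1})\quad(0\le p<j)$$
such that
$$z^0=g,\qquad\partial e^p=z^p,\qquad\|\delta e^p-z^{p+1}\|\le w .$$
Then $\|\delta z^j\|=O(w)$. If $w\ll R$, this forces $\|\delta z^j\|=0$, because nonzero elements of $\pi$ have norm at least $R$. So $z^j$ defines an element of $H^j(L;\pi)$, the *class* of the ladder. Ladders can be subtracted and pulled back.

*Step 1. If $\|\delta g\|\le w\ll R$, then $g$ has a ladder of size $O(w)$.*

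Suppose $z^p$ is given with $\|\delta z^p\|=O(w)$. Lift it through (3), value by value, to $e^p$. Lift $\delta z^p$ to a cochain $v$ with $\|v\|=O(w)$. Then $z^{p+1}=\delta e^p-v$ is killed by $\partial$, so it takes values in $B^{j-p-1}$. Moreover $\|\delta z^{p+1}\|=\|\delta v\|=O(w)$.

*Step 2. If $\|g\|\le w\ll R$, then every ladder of size $w$ for $g$ has class zero.*

We construct $y^{p-1}\in A^{p-1}(L;B^{j-p})$ with $\|z^p-\delta y^{p-1}\|=O(w)$, starting from $y^{-1}=0$. Lift $y^{p-1}$ to $\tilde y$, and lift $z^p-\delta y^{p-1}$ to $v$ with $\|v\|=O(w)$. Then $y^p=e^p-\delta\tilde y-v$ is killed by $\partial$, and
$$z^{p+1}-\delta y^p=(z^{p+1}-\delta e^p)+\delta v$$
has norm $O(w)$. At $p=j$ the error takes values in $\pi$, so its norm is zero.

Steps 1 and 2 define a class $\operatorname{cl}(g)\in H^j(L;\pi)$ whenever $\|\delta g\|\ll R$. It can be computed from any ladder of size $\ll R$. It is natural in $L$, and $\operatorname{cl}(g)=\operatorname{cl}(g')$ if also $\|g-g'\|\ll R$.

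*Step 3. If $\theta\ll R$, then every element of $H^j(L;\pi)$ equals $\operatorname{cl}(g)$ for some $g$ with $\|\delta g\|=O(\theta)$.*

Start with a representative $z^j$, so that $\|\delta z^j\|=0$. Given $z^{p+1}$ with $\|\delta z^{p+1}\|=O(\theta)$, apply (S1) in $E^{j-p-1}$ to obtain $e^p$ with $\|\delta e^p-z^{p+1}\|=O(\theta)$. Put $z^p=\partial e^p$. Then $\delta z^p=\partial(\delta e^p-z^{p+1})$ has norm $O(\theta)$. Continue down to $g=z^0$.

*Step 4. If $g$ has a ladder of class zero and size $w$, where $\theta\le w\ll R$, then $g=\partial e$ for some $e\in A^0(L;E^{j-1})$ with $\|\delta e\|=O(w)$.*

We construct $y^p\in A^p(L;B^{j-p-1})$ with $\|z^{p+1}-\delta y^p\|=O(w)$ by descending induction. For $p=j-1$ it exists because the class is zero. Given $y^p$, we have $\|\delta(e^p-y^p)\|=O(w)$. If $p\ge1$, then (S1) gives $x$ with $\|e^p-y^p-\delta x\|=O(w)$. Applying $\partial$ shows that $y^{p-1}=\partial x$ continues the induction. At $p=0$, take $e=e^0-y^0$.

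*Step 5. Passage to Rips complexes.*

Say that a continuous map $F$ from $L$ to a Rips complex of $B^j$ is *$w$-carried* by $g$ if, for all $x$, the support of $F(x)$ lies within distance $w$ of $g(x)$. We use three facts.

- If $\|\delta g\|\le w$, then restricting $g$ to the vertices of a fine subdivision defines a simplicial map $L\to V_{2w}(B^j)$ that is $w$-carried by $g$.
- If $F,F'$ are $w$-carried by $g,g'$ and $\|g-g'\|\le w$, then they are linearly homotopic in $V_{4w}(B^j)$.
- If $L$ is a polyhedron that is a subcomplex of $V_w(B^j)$, let $g_L(x)$ be a vertex with largest barycentric coordinate at $x$. Then $g_L$ $w$-carries the inclusion. Also $\|\delta g_L\|\le w$, since $g_L(x)$ lies in the support of every point close enough to $x$, uniformly in $x$.

Now suppose $\theta\le w\ll R$, that $\|\delta g\|,\|\delta g'\|\le w$, and that $\operatorname{cl}(g)=\operatorname{cl}(g')$. Steps 1 and 4 give $g-g'=\partial e$ with $\|\delta e\|=O(w)$. By (S2), the sequence $g'+\partial e_l$ joins $g$ to $g'$, with increments and local jumps $O(w)$. The first two facts then show that any maps $w$-carried by $g$ and $g'$ are homotopic in $V_{O(w)}(B^j)$.

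*Step 6. The rank.*

Choose a polyhedron $X$ with a $(k+1)$-connected map $\iota:X\to K(\pi,j)$, and regard $\iota$ also as an element of $H^j(X;\pi)$. The map $\iota$ is an isomorphism on $H_i$ for $i\le k$. For every polyhedron $L$, each element of $H^j(L;\pi)$ is the pullback of $\iota$ by a map $L\to X$.

By Step 3, for $C$ large there is $u\in A^0(X;B^j)$ with $\operatorname{cl}(u)=\iota$ and $\|\delta u\|\le r/2$. Let $F:X\to V_r(B^j)$ be a simplicial map, on a subdivision, that is $(r/2)$-carried by $u$.

Any class in $H_i(V_r(B^j))$ is supported on a polyhedron $L\subset V_r(B^j)$. Choose $\kappa:L\to X$ with $\operatorname{cl}(g_L)=\kappa^*\iota=\operatorname{cl}(u\kappa)$. By Step 5, the inclusion of $L$ is homotopic to $F\kappa$ in $V_s(B^j)$. Hence the image of $H_i(V_r(B^j))$ in $H_i(V_s(B^j))$ equals the image of $H_i(X)$.

Finally, suppose $x\in H_i(X)$ maps to zero in $H_i(V_s(B^j))$. Then it maps to zero in the homology of some polyhedron $L\subset V_s(B^j)$ containing $F(X)$. Since $s\ll R$ and $\|g_LF-u\|\le r$, we have $F^*\operatorname{cl}(g_L)=\operatorname{cl}(u)=\iota$. Thus $\iota$ factors up to homotopy through $F:X\to L$. It follows that $\iota_*x=0$, so $x=0$. ∎

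### C.3 Choice of the group $G$

A seminorm is *Hilbertian* if $|g-h|=\|\Phi(g)-\Phi(h)\|$ for some map $\Phi$ into a Hilbert space. Squares of Hilbertian seminorms are closed under nonnegative linear combinations and under pullback by homomorphisms.

**Lemma C.5.** For integers $q\ge2$ and $n\ge q^2$, there are tori $G_0,G_1$ with continuous Hilbertian norms of diameter at most $3$ that have the following covers, with constants depending only on $k$.

(a) $G_0$ has an $(n^{-1/2},1)$-cover with kernel $\mathbb Z/q$.

(b) $G_1$ has a $(1/q,1)$-cover with kernel $\mathbb Z$.

(c) $G_1$ has an $(n^{-1/2},1/(2q))$-cover with trivial kernel.

*Proof.* Let $\Gamma=\mathbb R/q\mathbb Z$ with $|t|_\Gamma^2=\min\{1,\operatorname{dist}(t,q\mathbb Z)\}$. This is half the squared $L^2$ distance between the indicator of a unit arc and its translate by $t$, so $|\cdot|_\Gamma$ is Hilbertian. Using half-circles, the same holds for $\operatorname{dist}(t,\mathbb Z)^{1/2}$.

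Let $|\cdot|_*$ be the root-mean-square norm on $\Gamma^n$, and let $\mathbf 1=(1,\dots,1)$. For $\lambda\in\{0,1\}$ define
$$|g|_\lambda^2=\frac1n\sum_{b=1}^n\Big(\frac1n\sum_{a=1}^n|g_a-g_b|_\Gamma^2+\operatorname{dist}(g_b,\mathbb Z)+\lambda\,|e^{2\pi ig_b/q}-1|^2\Big).$$
This is a continuous Hilbertian seminorm bounded by $3$. Estimating each term gives
$$|g|_\lambda\le4|g|_*,\qquad|\ell\mathbf 1|_\lambda\le2\pi\lambda|\ell|/q\quad(\ell\in\mathbb Z).\tag{4}$$

Conversely, choose an index $b$ for which the bracket is at most $|g|_\lambda^2$. Represent $g_b$ in $[-q/2,q/2]$ and let $\ell$ be a nearest integer. Then
$$|g-g_b\mathbf 1|_*\le|g|_\lambda,\qquad|g_b-\ell|\le|g_b-\ell|_\Gamma\le|g|_\lambda,\qquad4\lambda|g_b|/q\le|g|_\lambda .$$
Therefore
$$|g-\ell\mathbf 1|_*\le2|g|_\lambda,\qquad\lambda|\ell|/q\le2|g|_\lambda.\tag{5}$$

Set $G_0=(\Gamma^n/\mathbb Z\mathbf 1,|\cdot|_0)$ and $G_1=(\Gamma^n,|\cdot|_1)$. In each case below, softness follows from Lemma C.2, the Lipschitz bound from (4), and the lifting bound from (5).

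For (a), use the quotient map from $(\Gamma^n,|\cdot|_*)$. Nonzero elements of its kernel have norm $1$.

For (b), use $E=(\Gamma^n,|\cdot|_*)\times q^{-1}\mathbb Z$ and $\phi(e,\ell/q)=e+\ell\mathbf 1$. The kernel is $\{(-\ell\mathbf 1,\ell/q):\ell\in\mathbb Z\}$. For $\ell\ne0$, either $q\nmid\ell$ and the first component has norm $1$, or $|\ell|/q\ge1$.

For (c), use the identity map from $(\Gamma^n,|\cdot|_*)$. If $|g|_1<1/(2q)$, then (5) forces $\ell=0$. ∎

### C.4 Construction of the signal

*Proof of Theorem 5.1.* Discard triples with $j_a>k$, which do not affect degrees at most $k$. After an arbitrarily small change of the intervals, assume $b_a>0$ whenever $\pi_a=\mathbb Z$. Let $\gamma>0$ be less than one third of every $d_a-b_a$ and of every positive $b_a$.

*One triple.* Fix $(\pi,j,(b,d])$ and $0<\alpha\le1$. If $\pi=\mathbb Z/q$, take $G=G_0$. If $\pi=\mathbb Z$, take $G=G_1$ with $q=\lceil(d/b)^{1/\alpha}\rceil$. Give the torus $B^j(G)$ the norm $d\,|\cdot|^\alpha$, and put $h_i=\dim H_i(K(\pi,j);\mathbb F)$.

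The constant $C$ in Proposition C.4 is independent of $q$, $n$ and $\mathbb F$. As $\alpha\to0$ we have $C^\alpha\to1$, and when $\pi=\mathbb Z$ also $dq^{-\alpha}\to b$. Choose $\alpha$ small and then $n$ large. For $1\le i\le k$, the rank of degree-$i$ Rips homology from scale $r$ to scale $s$ in the new norm is then

- $h_i$, if $b+\gamma\le r$ and $r+\gamma\le s\le d-\gamma$, by Lemma C.5(a) or (b);
- $0$, if $\gamma\le r$ and $r+\gamma\le s\le b-\gamma$, by Lemma C.5(c), this case being empty when $b=0$;
- $0$, if $s\ge d+\gamma$, because the diameter is at most $3^\alpha d$.

So exactly $h_i$ bars contain $[b+\gamma,d-\gamma]$, and their endpoints are within $2\gamma$ of $b$ and $d$. Any other bar meets each of $[\gamma,b-\gamma]$ and $[b+\gamma,d-\gamma]$ in length at most $\gamma$, and hence has total length at most $7\gamma$. The diagram is therefore within $4\gamma$ of $h_i$ copies of $(b,d]$, and the two modules are $5\gamma$-interleaved.

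*All triples.* Use a common $\alpha$, and let $\psi_a$ be the norms just constructed. Let $\mathbb T$ be the product of the tori. For the norm $\max_a\psi_a$, the coordinate projections give a homotopy equivalence from the Rips complex to the product of the Rips complexes [1, Proposition 10.2]. Tensor products of $5\gamma$-interleavings are $5\gamma$-interleavings. By the Künneth formula, the diagrams in degrees $1,\dots,k$ are within $5\gamma$ of those of $X_\bullet$.

Now put
$$\psi=\Big(\sum_a\psi_a^{2/\alpha}\Big)^{\alpha/2}.$$
The norm $\psi^{1/\alpha}$ is Hilbertian. A power $\alpha\in(0,1]$ of a Hilbertian metric is Hilbertian [17], so $\psi$ is too. If there are $N$ triples, then $\max_a\psi_a\le\psi\le N^{\alpha/2}\max_a\psi_a$. We may therefore take $\alpha$ small enough that these two norms differ by at most $\gamma$.

*From the norm to a signal.* Write $\psi(g-h)=\|\Phi(g)-\Phi(h)\|$, where $\Phi$ is necessarily continuous. For a nontrivial character $\chi$ of $\mathbb T$, the Fourier coefficient of $\psi^2$ is
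$$\iint\psi(g-h)^2\,\overline{\chi(g)}\chi(h)\,dg\,dh=-2\Big\|\int\Phi\,\overline\chi\Big\|^2\le0.$$
Fejér summation at $0$ shows that these coefficients are summable. Since $\psi$ is even and $\psi(0)=0$,
$$\psi(g)^2=\sum_\chi w_\chi|\chi(g)-1|^2,\qquad w_\chi\ge0,$$
uniformly, where $\chi$ runs over one character from each nontrivial conjugate pair. Truncate the sum to a finite set $S$, changing $\psi$ by at most $\gamma$.

Identify $\mathbb T$ with $(\mathbb R/2\pi\mathbb Z)^D$ and let $c(t)=(t,Qt,\dots,Q^{D-1}t)$. For a large integer $Q$, the image of $c$ is $\gamma$-dense for $\psi$. Also $\chi(c(t))=e^{i\nu_\chi t}$, where the integers $|\nu_\chi|$, $\chi\in S$, are distinct and nonzero. Define
$$f(t)=\sum_{\chi\in S}\sqrt{2w_\chi}\,\cos(\nu_\chi t).$$
For $m\ge2\deg f$ and $\tau=2\pi/(m+1)$, the proof of Lemma 3.3(a) and Parseval's identity give
$$\rho(s,t)^2=\sum_{\chi\in S}w_\chi\,|\chi(c(s)-c(t))-1|^2 .$$
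Thus $M$ is within Gromov–Hausdorff distance $2\gamma$ of $(\mathbb T,\psi)$.

Finally, add $\gamma\cos t$ to $f$. This makes the minimal period $2\pi$ and changes $\rho$ by at most $2\gamma$. The total bottleneck error is at most an absolute multiple of $\gamma$, and no choice depended on the field. Taking $\gamma$ small completes the proof. ∎

## D Proofs for Section 6

*Proof of Theorem 6.1.* For (a)⇒(b), decompose the homotopy groups of $X$ into cyclic groups and apply Theorem 5.1 with every $I_a=(0,1]$. Lemma 3.3(a) gives $\eta=0$. The implication (b)⇒(c) is immediate.

Assume (c), and put $\gamma=1/(9k)$. In degree $i$, exactly $h_i$ bars contain $[\gamma,1-\gamma]$, and all other bars have length less than $2\gamma$. Hence the rank hypothesis of Theorem 4.2 holds with
$$(r_0,r_1,r_2,r_3)=(\gamma,\,3\gamma,\,1-3\gamma,\,1-\gamma).$$
Since $k(r_1+\eta)\le4/9<2/3\le r_2$, that theorem gives (a). ∎

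*Proof of Proposition 6.2.* Let $d=\beta_1(r,s)$. Loops based at $0$ span $H_1(V_r;\mathbb F)$. So there are such loops $c_1,\dots,c_d$ and classes $\xi_1,\dots,\xi_d\in H^1(V_s;\mathbb F)$ for which the matrix $(\xi_a(c_b))$ is the identity.

For each $k$-element set $I\subset\{1,\dots,d\}$, convolving the loops $c_a$, $a\in I$, gives a map $(S^1)^k\to V_{k(r+\eta)}$. Its restrictions to the coordinate circles are those loops. For a $k$-element set $I'$, the cup product $\prod_{a\in I'}\xi_a$ therefore evaluates on this torus to $\pm1$ if $I'=I$, and to $0$ otherwise. The $\binom dk$ torus classes are thus linearly independent in $H_k(V_s;\mathbb F)$. ∎

*Proof of Proposition 6.3.* The frequencies $\omega_a-\omega_b$ with $a\ne b$ are distinct. By (1), for all but countably many $\tau$,
$$\rho(s,t)^2\longrightarrow\frac1{n^2}\sum_{a,b}\big|e^{i(\omega_a-\omega_b)(s-t)}-1\big|^2$$
uniformly as $m\to\infty$.

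Let $G=\mathbb R/2\pi\mathbb Z$ with norm $|e^{ix}-1|$. The limiting pseudometric is the pullback of the metric of $B^2(G)$ by $t\mapsto\partial(\omega_1t,\dots,\omega_nt)$. This map has dense image by Kronecker's theorem. Hence $M$ converges to $B^2(G)$ in the Gromov–Hausdorff distance.

By Lemma C.2(b), $\mathbb R\to G$ is an $(n^{-1/2},1)$-cover with infinite cyclic kernel. Proposition C.4 shows that $B^2(G)$ has the ranks of $K(\mathbb Z,2)=\mathbb{CP}^\infty$ in a range of the stated form. For large $m$, the Rips homology modules of $M$ and $B^2(G)$ are $n^{-1/2}$-interleaved. After enlarging $C$, each $\beta_i(r,s)$ in the stated range therefore lies between two ranks of $B^2(G)$ that both equal $\dim H_i(\mathbb{CP}^\infty)$. ∎
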